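# DELETE OR RESCORE? A MINIMAX FILTER FOR DETECTION REFINEMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Detection refinement discards boxes and leaves the remaining scores unchanged, although the same evidence could be used to rescore them. We ask how much average precision (AP) this restriction costs. Suppose that optimal rescoring attains AP $A$, and that the detector's score depends positively on the probability that a box is true. We construct an explicit filter, the *area sweep*, and prove that its guarantee is the best possible for every $A$. The guarantee is $(2+o(1))A/\ln(1/A)$ as $A\to0$ and $1-(1+o(1))\sqrt{1-A}$ as $A\to1$. The filter is strictest on the *highest-scoring* boxes. Thresholds that are constant or favor high scores lose a factor $2$ in AP in the first limit and a factor $\sqrt2$ in $1-\mathrm{AP}$ in the second. For arbitrary scores, we determine the guarantee exactly for interpolated AP, and asymptotically as $A\to0$ for plain AP.

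## 1 INTRODUCTION

Object detectors emit many false boxes. To remove them, Anonymous (2027) places a decision rule after the detector,

$$\text{keep } X \iff \varphi(X)\ge\tau_X, \tag{1}$$

and implements it by online group testing (OGT). The stated aim is to remove false positives while preserving or raising AP. The theory in that work bounds the false discovery rate of the discarded boxes. It leaves open what any rule of this form can do for AP.

A natural benchmark is to use the same evidence for rescoring. Rescoring is an established alternative to suppression (Bodla et al., 2017; Hosang et al., 2017; Osterburg et al., 2026), and its optimal form is to sort by probability (Robertson, 1977). This leads to our question:

> *If some evidence lets rescoring reach average precision $A$, how much can be guaranteed by deletion alone, and which boxes should be deleted?*

The closest earlier work concerns filtering search results that are sorted by an attribute such as price (Spirin et al., 2015; Nardini et al., 2021). It optimizes additive metrics, such as discounted cumulative gain, on a given list, and compares fast filters with the best filter. AP is not additive, since each kept box changes the precision of all later boxes. We know of no earlier sharp comparison between filtering and rescoring for AP. Our contributions are as follows.

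- We introduce the area sweep and prove that, under positive regression dependence, it is exactly minimax at every level $A$. The matching upper bound covers all filters, including randomized and group-aware ones.
- We find the sharp asymptotics of the guarantee at both ends of the AP scale. We also show that attaining them requires a boundary $\tau_X$ that penalizes high scores.
- We give sharp bounds when nothing is assumed about the scores.

## 2 PRELIMINARIES

### 2.1 AVERAGE PRECISION

We work at the population level. All counts are expected counts, divided by the number of ground-truth objects.

**Definition 1 (Gain curve and AP).** A gain curve is a nondecreasing 1-Lipschitz function $\sigma:[0,\infty)\to[0,1]$ with $\sigma(0)=0$. The first $x$ boxes have recall $\sigma(x)$ and precision $\sigma(x)/x$. The plain AP is

$$\mathrm{AP}(\sigma)=\int_0^\infty\frac{\sigma(x)}x\,d\sigma(x)=\frac12\int_0^\infty\frac{\sigma(x)^2}{x^2}\,dx. \tag{2}$$

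The interpolated AP (Everingham et al., 2010), taken as an exact area and read along the precision axis, is

$$\overline{\mathrm{AP}}(\sigma)=\int_0^1r_\sigma(p)\,dp,\qquad r_\sigma(p)=\max\{\sigma(x):\sigma(x)\ge px\}. \tag{3}$$

The second equality in (2) is integration by parts. Both versions are nondecreasing in $\sigma$. The set $\{x:\sigma(x)\ge px\}$ has $d\sigma$-measure at most $r_\sigma(p)$, with equality when $\sigma$ is concave. Hence $\mathrm{AP}\le\overline{\mathrm{AP}}$, with equality for concave curves.

### 2.2 DETECTORS AND FILTERS

As in Anonymous (2027), each box is true or false regardless of which other boxes are kept. A box has a position $t\in[0,1]$ in the score order, where $t=0$ is the highest score and ties are broken at random. It also has a probability $\eta$ of being true, given everything that the refinement may inspect.

**Definition 2 (Detector and filter).** A detector is a finite measure $\nu$ on pairs $(t,\eta)\in[0,1]^2$, with atomless $t$-marginal and $\int\eta\,d\nu\le1$. A filter is a measurable keep probability $k(t,\eta)\in[0,1]$. Its gain curve passes through the points

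$$\Big(\int_{t\le t_0}k\,d\nu,\ \int_{t\le t_0}k\eta\,d\nu\Big),\qquad t_0\in[0,1],$$

and is constant afterwards. We write $\mathrm{Del}(\nu)$ and $\overline{\mathrm{Del}}(\nu)$ for the suprema of $\mathrm{AP}$ and $\overline{\mathrm{AP}}$ over filters.

We call the two coordinates the *mass* and the *true mass* of the prefix. A rule that also inspects other boxes has the same expected counts as the filter obtained by averaging its decisions given $(t,\eta)$. Group-aware rules are therefore covered.

Let $\mu$ be the $\eta$-marginal of $\nu$. Let $k_u(\eta)$ be the threshold rule that keeps the mass $u$ with the largest $\eta$. It randomizes on an atom if necessary and keeps everything if $u$ exceeds the total mass. The *sorted curve* $g(u)=\int k_u\eta\,d\mu$ is concave and dominates the curve of every ordering of every subpopulation. Optimal rescoring thus attains

$$\mathrm{Res}(\nu)=\mathrm{AP}(g)=\int_0^1r_g(p)\,dp .$$

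**Definition 3 (Monotone detector).** Let $F_\eta$ be the conditional distribution function of $t$ given $\eta$. A detector is *monotone* if $F_\eta(t)$ is nondecreasing in $\eta$ for every $t$. It is *uninformative* if $\nu=\mathrm{Leb}\otimes\mu$.

Monotonicity is positive regression dependence of the score on $\eta$ (Lehmann, 1966). It holds, for example, when the score is an increasing function of $\eta$ plus independent noise. Uninformative detectors are monotone. Every concave gain curve $g$ that is constant beyond some $x_1$ is the sorted curve of an uninformative detector: take $\mu$ to be the image of Lebesgue measure on $[0,x_1]$ under $g'$.

## 3 METHODOLOGY

We first determine what a single threshold guarantees. We then construct the area sweep and establish its optimality.

### 3.1 A SINGLE THRESHOLD

For $A\in(0,1]$, let $c(A)\in(0,1]$ solve $c\ln(e/c)=A$. Then

$$c(A)\sim\frac A{\ln(1/A)}\quad(A\to0),\qquad 1-c(A)\sim\sqrt{2(1-A)}\quad(A\to1). \tag{4}$$

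**Theorem 4 (Arbitrary scores).** *Over all detectors with $\mathrm{Res}\ge A$,*

$$\inf\overline{\mathrm{Del}}=c(A),\qquad \inf\mathrm{Del}\ge c(A)\ln2 .$$

*The second bound is asymptotically sharp: $\inf\mathrm{Del}\sim A/\log_2(1/A)$ as $A\to0$. Both guarantees are achieved by the threshold on $\eta$ that maximizes precision times recall.*

The proof is in Appendix A.1. The calculation behind $c\ln(e/c)$ is the equal-revenue bound familiar from monopoly pricing (see Condorelli & Szentes, 2020). The extremal detectors list their boxes in exactly the wrong order, so one can hope to do better on monotone detectors.

### 3.2 THE AREA SWEEP

A filter can imitate sorting by admitting only the best boxes at the top of the list and relaxing its threshold further down. Moving thresholds play a similar role in the selection of monotone subsequences (Samuels & Steele, 1981). The difficulty is to choose the speed. We move through the optimal precision–recall curve so that *equal parts of the list sweep equal areas*.

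**Definition 5 (Sweep value).** A *profile* is a nonincreasing function $r:(0,1]\to[0,1]$ with positive integral. Put $p_1=\sup\{p:r(p)>0\}$ and

$$T(p)=\int_p^1r(z)\,dz,\qquad S(p)=\int_p^1r(z)^2\,dz,\qquad N(p)=\int_p^1\frac{r(z)^2}z\,dz .$$

For $p,b\in(0,p_1)$, define

$$P(p)=\frac{S(p)}{N(p)},\qquad V_r(b)=\frac1{T(b)}\int_b^{p_1}P(p)\,r(p)^2\,dp. \tag{5}$$

We have $p<P(p)<p_1$ and $P'=r^2(P-p)/(pN)>0$ almost everywhere. Also $N(0+)=\infty$, so $P(0+)=0$. Thus $P$ is an increasing bijection of $(0,p_1)$.

**Algorithm 1** Area sweep

1. **Input:** detector $\nu$ with profile $r=r_g$; stopping level $b\in(0,p_1)$.
2. **for** each box $(t,\eta)$ **do**
3. &emsp;Draw $q$ uniformly from $[F_\eta(t-),F_\eta(t)]$.
4. &emsp;Find $p\in[b,p_1]$ with $T(p)=q\,T(b)$.
5. &emsp;Keep the box with probability $k_{r(p)/p}(\eta)$.
6. **end for**

Here $q$ is the relative position of the box among boxes with the same $\eta$. As $q$ grows, $p$ falls and the rule becomes more lenient. Among boxes that are equally likely to be true, the sweep therefore deletes those with the highest scores. Each decision concerns a single box and can be made in real time.

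### 3.3 THEORETICAL GUARANTEE FOR THE AREA SWEEP

**Lemma 6 (Achievability).** *On a monotone detector, Algorithm 1 has plain AP at least $V_r(b)$.*

The proof is in Appendix A.2. The next lemma is the main step. It turns any sweep into a detector on which every filter is limited.

**Lemma 7 (Hard detector).** *For every profile $r$ and every $b\in(0,p_1)$, there is an uninformative detector $\tilde\nu$ whose unfiltered AP is $b$ and which satisfies*

$$\overline{\mathrm{Del}}(\tilde\nu)\le P(b),\qquad \mathrm{Res}(\tilde\nu)\ge b+T(b)\,\frac{P(b)}{V_r(b)} .$$

The proof is in Appendix A.3. Now let

$$\Gamma(A)=\inf\Big\{\sup_bV_r(b):\ r\text{ is a profile with }\int_0^1r\ge A\Big\}. \tag{6}$$

**Theorem 8 (Minimax optimality).** *For every $A\in(0,1]$, over all monotone detectors with $\mathrm{Res}\ge A$,*

$$\inf\mathrm{Del}=\inf\overline{\mathrm{Del}}=\Gamma(A).$$

*In particular, the area sweep, optimized over $b$, has the best possible guarantee for both plain and interpolated AP.*

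*Proof.* Lemma 6 gives $\overline{\mathrm{Del}}\ge\mathrm{Del}\ge\Gamma(A)$ for each such detector.

Conversely, take a profile with $\int r\ge A$ and put $v=\sup_bV_r(b)>0$. It suffices to find a monotone detector with $\mathrm{Res}\ge A$ and $\overline{\mathrm{Del}}\le v$. If $v\ge A$, take $\eta\equiv A$ with total mass $1/A$. Otherwise $v<A\le p_1$, so some $b$ has $P(b)=v\ge V_r(b)$. Lemma 7 then gives $\overline{\mathrm{Del}}\le v$ and $\mathrm{Res}\ge b+T(b)\ge\int r\ge A$. ∎

**Theorem 9 (The price of deletion).**

$$\Gamma(A)\sim\frac{2A}{\ln(1/A)}\quad(A\to0),\qquad 1-\Gamma(A)\sim\sqrt{1-A}\quad(A\to1). \tag{7}$$

The proof is in Appendix A.4. Deletion therefore secures no constant fraction of the AP of rescoring. Near perfection, an AP deficit of $\varepsilon$ under rescoring can become $\sqrt\varepsilon$ under the best filter.

The direction of the boundary matters. Call a filter *conventional* if it equals $k_{u(t)}(\eta)$ with $u$ nonincreasing. Such a filter thresholds $\eta$ and is at least as lenient to high scores as to low ones.

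**Proposition 10 (Conventional boundaries).** *Over monotone detectors with $\mathrm{Res}\ge A$, the best conventional filter guarantees exactly $c(A)$, for both versions of AP.*

The proof is in Appendix A.5. Comparing (4) with (7) gives the factors $2$ and $\sqrt2$ stated in the abstract.

## 4 NUMERICAL ILLUSTRATIONS

**Gaps at practical AP levels.** Apply Lemma 7 to $r\equiv1$. Then $P(p)=(1-p)/\ln(1/p)\le(1+p)/2$, so $V_r(b)\le(3+b)/4$. We obtain detectors with unfiltered AP $b$ and

$$\overline{\mathrm{Del}}\le\frac{1-b}{\ln(1/b)},\qquad \mathrm{Res}\ge b+\frac{4(1-b)^2}{(3+b)\ln(1/b)}. \tag{8}$$

Table 1: The bounds (8), in percent.

| Unfiltered AP | Any filter, at most | Rescoring, at least |
|---|---|---|
| 30 | 58.2 | 79.3 |
| 50 | 72.2 | 91.2 |
| 80 | 89.7 | 98.8 |

In the last row, consider a filter confined to boxes whose OGT $p$-value is at most $0.05$. It acts only on the last 5% of the list. Its precision never exceeds $1/(0.95/0.8+0.05)$, so its AP is below 81%.

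**Why we use exact areas.** In 23 of the 24 KITTI comparisons in Tables 1 and 5 of Anonymous (2027), the AP gain equals the gain in final precision divided by 41, to within 0.02 points. For Voxel R-CNN (easy), for example, $(84.8-41.0)/41\approx1.07$, which is the reported gain. The exception is SECOND (easy). This pattern would arise if the evaluator gave weight $1/41$ to the last operating point, although we have not seen its code. Under (2) and (3), cutting off the end of a list lowers the gain curve and cannot raise AP.

## 5 CONCLUSION

We determined how much of the AP of rescoring can be guaranteed by deletion, and gave an explicit filter that attains the guarantee by being strictest at the top of the list. The results assume fixed labels and a known population. The sweep is minimax and need not be optimal on each detector. Between the two limits in (7), we know $\Gamma$ through the variational formula (6) but not in closed form.

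## A PROOFS

### A.1 PROOF OF THEOREM 4 (ARBITRARY SCORES)

**Guarantees.** Let $c=\max_{x>0}g(x)^2/x\le1$, attained at $x_0$. If $g(x)\ge px$, then $p\,g(x)\le c$. Hence $r_g(p)\le\min(1,c/p)$ and $\mathrm{Res}\le c\ln(e/c)$. It follows that $c\ge c(A)$.

Let $\sigma$ be the curve of the filter $k_{x_0}$. It passes through $(x_0,g(x_0))$, so $\overline{\mathrm{AP}}(\sigma)\ge c$. For $x\le x_0$, the last $x_0-x$ kept boxes have true mass at most $g(x_0-x)\le\sqrt{c(x_0-x)}$. Therefore

$$\sigma(x)\ge\omega(x):=\sqrt c\,\big(\sqrt{x_0}-\sqrt{(x_0-x)_+}\big).$$

Now (2) gives $\mathrm{AP}(\sigma)\ge c\ln2$, because

$$\frac12\int_0^\infty\frac{\omega^2}{x^2}\,dx=\frac c2\Big(\int_0^1\frac{dy}{(1+\sqrt{1-y})^2}+1\Big)=c\ln2. \tag{9}$$

**Sharpness for interpolated AP.** Take the sorted curve

$$g_c(x)=\min(x,\sqrt{cx},1), \tag{10}$$

with total mass $1/c$. It has $\mathrm{Res}=c\ln(e/c)$. List its boxes by increasing $\eta$. The curve of any filter is then convex up to its endpoint $(x_0,y_0)$, where the precision is largest. Thus $\overline{\mathrm{AP}}=y_0^2/x_0\le c$.

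**Sharpness for plain AP.** Let $g'(x)=\min(1,\frac12\sqrt{c/x})$ until $g$ reaches $1$, and again list the boxes by increasing $\eta$. Integrating precision over recall,

$$\mathrm{Res}=\frac c4+\int_{c/4}^1\frac{cy\,dy}{(y+c/4)^2}\ge c\Big(\ln\frac2c-\frac14\Big)\ge c\ln\frac1c .$$

Suppose a filter keeps mass $x_0$. The decreasing rearrangement of its kept $\eta$-values is at most $g'$. Its curve therefore satisfies $\sigma'(x)\le g'(x_0-x)\le\omega'(x)$ for almost every $x<x_0$. So $\sigma\le\omega$, and (9) gives $\mathrm{Del}\le c\ln2$. For small $A$, choose $c<1/e$ with $c\ln(1/c)=A$. Then $c\sim A/\ln(1/A)$, which completes the proof. ∎

### A.2 PROOF OF LEMMA 6 (ACHIEVABILITY)

The pair $(q,\eta)$ in Algorithm 1 has measure $\mathrm{Leb}\otimes\mu$. Up to a null set, $t\le t_0$ holds exactly when $q\le F_\eta(t_0)$.

**Step 1: ordering by $t$ is at least as good as ordering by $q$.** Fix any keep probability $k(q,\eta)$, and let $\kappa$ be the kept measure. Take prefixes $E=\{q\le F_\eta(t_0)\}$ and $E'=\{q\le q_0\}$ of equal $\kappa$-mass. Put $\eta_0=\inf\{\eta:F_\eta(t_0)>q_0\}$, with $\eta_0=1$ if this set is empty. By monotonicity, $\eta\ge\eta_0$ on $E\setminus E'$ and $\eta\le\eta_0$ on $E'\setminus E$. Hence

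$$\int_E\eta\,d\kappa-\int_{E'}\eta\,d\kappa=\int(\mathbb 1_E-\mathbb 1_{E'})(\eta-\eta_0)\,d\kappa\ge0 .$$

Both orders are atomless, so this compares the two gain curves at every point.

**Step 2: the curve in the order of $q$.** By concavity, $\{x:g(x)\ge px\}$ is an interval $[0,x_p]$ with $r(p)=g(x_p)=px_p$. The rule $k_{r(p)/p}$ thus has true mass $r(p)$ and mass at most $r(p)/p$.

Since $|dq|=r(p)\,|dp|/T(b)$, the prefix $q\le T(p)/T(b)$ has true mass $S(p)/T(b)$ and mass at most $N(p)/T(b)$. The gain curve therefore dominates the curve traced by $(N(p),S(p))/T(b)$ for $p\in[b,p_1]$. The latter has precision $P(p)$ and recall increment $r(p)^2|dp|/T(b)$, so its AP is $V_r(b)$. ∎

### A.3 PROOF OF LEMMA 7 (HARD DETECTOR)

We first bound all filters at once. For each fixed $\pi$, the bound below is the Lagrangian inequality underlying the buffered probability of exceedance (Mafusalov & Uryasev, 2018).

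**Lemma 11.** *Let $\theta$ be measurable on $(0,p_1)$ with $0\le\theta(\pi)<\pi$, and put*

$$\Psi(u,s)=\int_0^{p_1}\frac{(s-\theta(\pi)u)_+}{1-\theta(\pi)/\pi}\,d\pi .$$

*An uninformative detector whose sorted curve satisfies $g(u)\le p_1u$ has $\overline{\mathrm{Del}}\le\sup_u\Psi(u,g(u))$.*

*Proof.* For a filter $k$, put $u(t)=\int k\,d\mu$ and $s(t)=\int k\eta\,d\mu\le g(u(t))$. If a prefix has mass $x$ and true mass $y\ge\pi x$, then

$$\Big(1-\frac{\theta(\pi)}\pi\Big)y\le y-\theta(\pi)x\le\int_0^1\big(s(t)-\theta(\pi)u(t)\big)_+\,dt .$$

This bounds $r_\sigma(\pi)$ for $\pi<p_1$, and $r_\sigma$ vanishes above $p_1$. Integrating in $\pi$ gives $\overline{\mathrm{AP}}\le\int_0^1\Psi(u(t),s(t))\,dt$. Finally, $\Psi$ is nondecreasing in $s$. ∎

We choose the multipliers $\theta$ that are tight for the given sweep, and use a level set of $\Psi$ as a new sorted curve. This exchange is in the spirit of the duality of Toland (1978).

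**Step 1: the multipliers.** Put $v=P(b)$. Set $\theta(\pi)=0$ for $\pi\le v$, and $\theta(\pi)=P^{-1}(\pi)\in(b,\pi)$ for $v<\pi<p_1$. Let $\psi(p)=\Psi(1/p,1)$. Then

$$\Psi(u,s)\ge vs,\qquad \Psi(s/p,s)=s\,\psi(p),\qquad \psi(p)=v\ \text{ for }p\le b. \tag{11}$$

For every $\pi\in(0,p_1)$, we claim that

$$\int_b^{p_1}\frac{(1-\theta(\pi)/p)_+}{1-\theta(\pi)/\pi}\,r(p)^2\,dp=\int_b^{p_1}\mathbb 1\{P(p)>\pi\}\,r(p)^2\,dp .$$

If $\pi\le v$, both sides equal $S(b)$. Otherwise write $\theta=\theta(\pi)$, so that $N(\theta)=S(\theta)/\pi$. The left side is then $(S(\theta)-\theta N(\theta))/(1-\theta/\pi)=S(\theta)$, which equals the right side. Integrating the claim over $\pi$ gives

$$\int_b^{p_1}\psi\,r^2\,dp=\int_b^{p_1}P\,r^2\,dp=T(b)\,V_r(b). \tag{12}$$

In particular, the nondecreasing function $\psi$ is finite below $p_1$.

**Step 2: the detector.** Define

$$\tilde g(u)=\max\{s\in[0,p_1u]:\Psi(u,s)\le v\}.$$

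The function $\Psi$ is convex, lower semicontinuous by Fatou's lemma, nonincreasing in $u$, and zero at $s=0$. So the maximum exists, and $\tilde g$ is concave and nondecreasing with $0\le\tilde g(u)\le p_1u$. By (11), $\tilde g\le1$ and $\tilde g(1/b)=1$.

Let $\tilde\nu$ be the uninformative detector with total mass $1/b$ and sorted curve $\tilde g$. Its unfiltered list has constant precision $b$ and final recall $1$, so its AP is $b$. Lemma 11 gives $\overline{\mathrm{Del}}(\tilde\nu)\le v$.

**Step 3: its value under rescoring.** For $p<p_1$ and $s=v/\psi(p)$, (11) gives $\tilde g(s/p)\ge s$. Hence $r_{\tilde g}(p)\ge v/\psi(p)$. By Cauchy–Schwarz and (12),

$$\mathrm{Res}(\tilde\nu)\ge b+v\int_b^{p_1}\frac{dp}\psi\ge b+v\,\frac{T(b)^2}{\int_b^{p_1}\psi r^2\,dp}=b+T(b)\,\frac{P(b)}{V_r(b)} .\qquad∎$$

### A.4 PROOF OF THEOREM 9 (THE PRICE OF DELETION)

**Upper bound as $A\to0$.** Apply Lemma 11 to the sorted curve (10), with $p_1=1$ and $\theta(\pi)=\pi/2$. Then

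$$\Psi(u,s)\le\int_0^\infty2(s-\pi u/2)_+\,d\pi=2s^2/u,$$

a form of Hardy's inequality. Since $g_c(u)^2\le cu$, Theorem 8 gives $\Gamma(A)\le2c(A)$.

**Lower bound as $A\to0$.** Let $r$ have integral $A'\ge A$. Put $v=\sup_bV_r(b)$ and $x=A'/v$. We show that $x\le(\frac12+o(1))\ln(1/A)$ uniformly in $r$, and may assume $x>3$.

Let $2m=\sup\{p:r(p)\ge v\}\le p_1$. Since $A'\le2m+v$, we have $m>v$. Moreover, $\int_v^{2m}r\ge A'-2v$ and $\int_v^{2m}Pr^2\le T(v)V_r(v)\le A'v$. Cauchy–Schwarz gives

$$(A'-2v)^2\le A'v\int_v^{2m}\frac{dp}P. \tag{13}$$

Put $L(p)=S(p)-pN(p)=\int_p^1(1-p/z)\,r(z)^2\,dz$, so that $L'=-N$. From $S^2=(L+pN)^2\ge4pNL$ we get

$$\frac1P=\frac NS\le\frac S{4pL}=-\frac14\,\frac d{dp}\ln\frac Lp .$$

We have $L(v)\le A'$ and $L(m)\ge v^2\int_m^{2m}(1-m/z)\,dz=(1-\ln2)v^2m$. On $[m,2m]$ we use $P\ge p$ instead. Together these give

$$\int_v^{2m}\frac{dp}P\le\frac14\ln\frac{A'}{(1-\ln2)v^3}+\ln2\le1+\frac14\ln\frac{x^3}{A'^2}.$$

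Substituting into (13) and using $(x-2)^2/x\ge x-4$ yields

$$x-\tfrac34\ln x\le5+\tfrac12\ln(1/A).$$

This proves the bound on $x$. Hence $v\ge A/x\ge(2-o(1))A/\ln(1/A)$.

**Upper bound as $A\to1$.** Put $b=1-h$ in (8). The two bounds become $\overline{\mathrm{Del}}\le1-h/2+O(h^2)$ and $\mathrm{Res}\ge1-h^2/4+O(h^3)$. Choose $h\sim2\sqrt{1-A}$ so that the second bound equals $A$. Theorem 8 gives $1-\Gamma(A)\ge(1-o(1))\sqrt{1-A}$.

**Lower bound as $A\to1$.** Let $\int r\ge A$. Put $h=2\sqrt{1-A}$ and $b=1-h$, and substitute $p=1-hy$. Then

$$\delta:=\int_0^1(1-r)\,dy\le\frac{1-A}h=\frac h4,\qquad T(b)=h(1-\delta)>0,$$

so $b<p_1$. Since $r(1-Pr)\le(1-r)+(1-P)$,

$$(1-\delta)\big(1-V_r(b)\big)\le\delta+\int_{\{y\in[0,1]:\,p<p_1\}}(1-P)\,dy .$$

For $y<\sqrt h$, we use $1-P\le1-p=hy$. For $y\ge\sqrt h$, we use $1-P=(N-S)/N$ together with

$$N-S\le\frac{h^2y^2}{2b},\qquad N\ge S\ge h(y-2\delta)\ge hy\,(1-\sqrt h).$$

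The bound on $S$ follows from $r^2\ge1-2(1-r)$. Consequently

$$(1-\delta)\big(1-V_r(b)\big)\le\frac h4+\frac{h^2}2+\frac h{4(1-h)(1-\sqrt h)} .$$

Thus $1-V_r(b)\le(1+o(1))\,h/2=(1+o(1))\sqrt{1-A}$, uniformly in $r$. ∎

### A.5 PROOF OF PROPOSITION 10 (CONVENTIONAL BOUNDARIES)

Take the constant threshold $k_{x_0}$ from Appendix A.1. In the order of $q$, its curve is the segment from the origin to $(x_0,g(x_0))$, whose AP is $g(x_0)^2/x_0\ge c(A)$. By Step 1 of Appendix A.2, its AP on a monotone detector is at least this large.

Conversely, take the uninformative detector with sorted curve (10) and $c=c(A)$. We may assume $u(t)\le1/c$. Wherever $u(t)>0$, the boxes kept at position $t$ have precision $g_c(u(t))/u(t)$. This is nondecreasing in $t$, because $u$ is nonincreasing and $g_c$ is concave. The gain curve is therefore convex up to its endpoint $(x_0,y_0)$, and $\overline{\mathrm{AP}}=y_0^2/x_0\le c(A)$. ∎
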